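# Uniform Joint Rigidity and Noise Amplification in Ultra-Wideband Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint rigidity decides whether one round of time-of-arrival measurements locally determines the positions and affine clocks of a sensor network. In an ultra-wideband network the round lasts far longer than any time of flight, so we ask which networks stay accurate as the round length $T$ grows. We consider static networks of $n\ge\max\{4,d+1\}$ nodes in $\mathbb R^d$, $d\ge2$, with bidirectional links, one broadcast per node, and generic positions and broadcast times. For a joint rigid network with Gaussian timestamp noise, the largest Cramér–Rao bound on a ratio of link lengths has order $T^{2\kappa}$, where the integer $\kappa$ depends only on the graph and on $d$. We characterize the graphs with $\kappa=0$ by a distance rigid subgraph and a vertex ordering, and show that they include all $d(d+1)$-connected graphs. We prove that the largest exponent is exactly $\lfloor (n-3)/4\rfloor$ in the plane and exactly one in every higher dimension. For clock estimation alone, we give a combinatorial formula for the corresponding exponent, which is never zero.

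## I. Introduction

Localization from time-of-arrival (TOA) measurements requires a network to calibrate its own clocks. Every node has an unknown offset and skew, and an error in either is easily mistaken for a change of distance. What can be recovered from timestamps therefore depends on the delay model [3] and on the communication graph.

Rigidity theory describes the role of the graph. Wen, Schoof and Chapman [1] introduced clock rigidity and joint position-clock rigidity for ultra-wideband (UWB) networks in which each node broadcasts once. With bidirectional links, one round suffices for a distance rigid graph with a redundant edge in the plane, and for any distance rigid graph on at least four nodes in space. Cros et al. [2] characterized rigidity for one-way measurements with offsets but no skews. These results concern the rank of a matrix, and do not say how close that matrix is to losing rank.

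UWB hardware has two very different time scales. A signal crosses ten meters in about 33 ns, whereas a round may take milliseconds, about $10^5$ times longer. Ranging protocols suppress the resulting skew errors by repeating a transmission [4]. Signal-multiplexing ranging lets a reference node, heard by all others, broadcast twice. It is designed to minimize transmissions in complete networks [5] and has recently been adapted to sparse ranging tasks [6]. To our knowledge, it has not been asked which graphs can do without the repetition, or how inaccurate the other graphs can be.

In this paper we answer both questions in the limit of a long round. We assume a static network of $n\ge\max\{4,d+1\}$ nodes in $\mathbb R^d$, $d\ge2$, with bidirectional links and generic positions and broadcast times. A joint rigid network then amplifies timestamp noise by a factor of order $T^\kappa$. We call it *uniformly joint rigid* if $\kappa=0$.

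Our main result is a combinatorial characterization of uniform joint rigidity in terms of distance rigidity (Theorem 13). It implies that every minimally rigid network in space is ill conditioned, and that a bipartite network needs at least two redundant edges. It also implies that the connectivity $d(d+1)$, which guarantees distance rigidity [10], [11], already guarantees uniform joint rigidity (Theorem 16).

We further determine the worst case (Theorem 17). In dimension at least three, $\kappa\le1$. In the plane errors can cascade, and the largest exponent is exactly $\lfloor(n-3)/4\rfloor$. The proofs rest on the observation that the clock rigidity matrix degenerates to Kalai's hyperconnectivity matrix [7].

Section II defines the exponents, and Section III develops the connection to hyperconnectivity. Section IV treats the clocks alone, Section V treats the joint problem, and Section VI derives the estimation bound.

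*Notation:* The graph $G=(V,E)$ is simple, with $V=\{1,\dots,n\}$, and every pair $e=ij$ has a fixed orientation. The unit vector indexed by $e$ is $\mathbf 1_e$. "Rigid" means generically distance rigid. The dimension of the space of infinitesimal motions of a generic framework in $\mathbb R^d$, modulo Euclidean motions, is $\operatorname{dof}_d(G)$. We use three standard facts [14], [15]:

- A graph that is rigid in $\mathbb R^d$ is rigid in every lower dimension.
- A graph is rigid in $\mathbb R^2$ if and only if it has a spanning Laman subgraph.
- A Laman graph with one added edge is the union of two edge-disjoint spanning trees.

## II. Rigidity over a Long Round

Node $i$ has position $p_i\in\mathbb R^d$. Its local time $\theta$ corresponds to the global time $t=\alpha_i\theta+\beta_i$, where $\alpha_i>0$. We set the speed of light to one and write $\ell_{ij}=\|p_i-p_j\|$. The following assumptions hold throughout.

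**Assumption 1 (One bidirectional round).** Node $i$ broadcasts once, at global time $T\tau_i$, and is heard by exactly its neighbors in $G$.

**Assumption 2 (Genericity).** We have $d\ge2$ and $n\ge\max\{4,d+1\}$, and the coordinates of $(p,\tau)$ are algebraically independent over $\mathbb Q$.

We fix $p,\tau,\alpha,\beta$ and let $\epsilon=1/T$ tend to zero. The sending timestamp $\theta_i$ and the receiving timestamp $\theta_{ij}$ at node $j$ satisfy
$$\ell_{ij}=\alpha_j\theta_{ij}+\beta_j-\alpha_i\theta_i-\beta_i. \tag{1}$$

Write a position variation as $v_i=\delta p_i$. Write a clock variation as $u_i=(a_i,b_i)$, where $\theta\,\delta\alpha_i+\delta\beta_i=\epsilon a_it+b_i$. Thus $a_i$ is the time error that the skew variation accumulates in time $T$. With the sending timestamps held fixed, (1) gives
$$\alpha_j\,\delta\theta_{ij}=\delta\ell_{ij}+(a_i-a_j)\tau_i+b_i-b_j-\epsilon\ell_{ij}a_j. \tag{2}$$

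For any pair $e=ij$, put $t_e=\tau_i-\tau_j$ and define the linear forms
$$\xi_e=(p_i-p_j)^\top(v_i-v_j),\qquad \zeta_e=a_i-a_j,\qquad \eta_e=(\tau_i+\tau_j)(a_i-a_j)+2(b_i-b_j).$$
Taking the difference of (2) over the two directions of a link, and $\ell_e$ times the sum, gives
$$c_e=\eta_e+\epsilon\ell_e\zeta_e,\qquad g_e=2\xi_e+\ell_et_e\zeta_e-\epsilon\ell_e^2(a_i+a_j). \tag{3}$$

Let $U$ be the space of clock variations modulo the addition of a common pair $(a,b)$, so that $\dim U=2n-2$. The forms $\eta_e$ and $\zeta_e$ are defined on $U$. In $g_e$ we use the representative with $u_1=0$, and we remove Euclidean motions from $v$ by pinning $\binom{d+1}2$ coordinates. This eliminates exactly the trivial variations of [1].

Let $R_c(\epsilon)$ have the rows $c_e$, and let $R_{cd}(\epsilon)$ have the rows $c_e$ and $g_e$, for $e\in E$. Up to row operations and these choices of coordinates, they are the clock and joint rigidity matrices of [1].

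Near $\epsilon=0$, a polynomial matrix $R(\epsilon)$ is equivalent to a diagonal one under analytic invertible row and column operations. The diagonal entries are $\epsilon^{k_1},\epsilon^{k_2},\dots$, one for each column, with $k_i\in\{0,1,\dots,\infty\}$ and $\epsilon^\infty=0$. This is the local Smith form [16], and the $k_i$ are determined by the orders of vanishing of the minors. Call $\max_i k_i$ the *exponent* of $R$. A finite exponent $k$ means that the least singular value is $\Theta(\epsilon^k)$. The exponent is at least $k$ if and only if some power series $z(\epsilon)$ satisfies
$$z(0)\ne0,\qquad R(\epsilon)z(\epsilon)=O(\epsilon^k). \tag{4}$$

**Definition 1.** The **clock exponent** $\kappa_c$ and the **joint exponent** $\kappa$ are the exponents of $R_c$ and $R_{cd}$. The graph is **joint rigid** if $\kappa<\infty$, and **uniformly joint rigid** if $\kappa=0$.

**Lemma 2.** The exponents do not depend on the generic choice of $(p,\tau)$. Moreover, replacing the $\ell_e$ by independent indeterminates $x_e$ changes neither the Smith form of $R_c$ nor the rank of $R_{cd}(0)$.

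*Proof.* For $d\ge2$, the $\ell_e^2$ are distinct irreducible polynomials over $\mathbb Q$. Hence the products $\prod_{e\in Z}\ell_e$, $Z\subseteq E$, are linearly independent over $\mathbb Q(p,\tau)$; see also [2, Lemma 3]. A polynomial in $p,\tau,\ell$ that vanishes at one generic point therefore vanishes at all of them. This proves the first claim. In $R_c$ and in $R_{cd}(0)$, each $\ell_e$ occurs in only one row, and occurs linearly. Their minors are thus affine in each $\ell_e$, which proves the second claim. ∎

From now on we regard $\mathbb Q(p,\tau,x)$ as a field of rational functions, so that its elements can be differentiated.

One variation affects every network. Define $u^\star$ by $u^\star_i=(\tau_i,-\tau_i^2/2)$. For all pairs $e$,
$$\eta_e(u^\star)=0,\qquad \zeta_e(u^\star)=t_e\neq0. \tag{5}$$
This variation bends the time axis. Each node follows the tangent to a common parabola at its own broadcast time, and the resulting discrepancy looks like a change of $\ell_e$ proportional to $t_e^2$.

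**Lemma 3.**

(a) Every graph has $\kappa_c\ge1$. If $G$ contains two edge-disjoint spanning trees, then $\kappa_c<\infty$.

(b) $G$ is joint rigid if and only if it is rigid in $\mathbb R^d$ and $|E|\ge2n-2$. In that case $G$ contains two edge-disjoint spanning trees, and $\kappa\le\kappa_c$.

*Proof.* (a) The first claim follows from (5). For the second, take the minor on two disjoint spanning trees $E_1,E_2$. Its coefficient of $\prod_{e\in E_1}\epsilon x_e$ is the determinant with rows $\zeta_e$ for $e\in E_1$ and $\eta_e$ for $e\in E_2$. This determinant is nonzero, because the first rows force $a$ to be constant and the others then force $b$ to be constant.

(b) Variations with $u=0$ show that rigidity is necessary. For $d=2$, counting rows gives $2|E|\ge4n-5$. For $d\ge3$, rigidity gives $|E|\ge dn-\binom{d+1}2\ge2n-2$.

Conversely, the two conditions give a spanning Laman subgraph and a further edge, hence two disjoint spanning trees. The rows $c_e$ bound $\|u\|$ by $O(\epsilon^{-\kappa_c})\|R_{cd}(v,u)\|$. By rigidity, the rows $g_e$ then bound $\|v\|$ in the same way. ∎

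Part (b) recovers the joint rigidity conditions of [1], and the tree argument is that of Whiteley [13]. We do not use the statement in [1] that clock rigidity requires bearing rigidity. Two copies of $K_4$ sharing a vertex satisfy (a) without being bearing rigid.

## III. Connection to Hyperconnectivity

The form $\eta_{ij}$ is the differential of $\det(q_i,q_j)$ at $q_i=(1,\tau_i)$ in the direction $\delta q_i=(a_i,-a_i\tau_i-2b_i)$. Hence $R_c(0)$ represents the two-dimensional hyperconnectivity matroid [7], which is also the matroid of rank-two skew-symmetric matrix completion [8].

A *dependence* is a vector $\omega$ with $\sum_e\omega_e\eta_e=0$ on $U$. The *nullity* of an edge set is the dimension of the space of dependences supported on it. We begin with some elementary facts.

**Lemma 4.**

(a) The support of a nonzero dependence has minimum degree at least three.

(b) The forms $\eta_e$ on any $m\ge2$ vertices have rank at most $2m-3$.

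(c) Suppose that a graph has at most six vertices, and that any $m\ge1$ of them span at most $2m-2$ edges. Then its nullity is at most one.

*Proof.* Any two forms $\eta_{ij},\eta_{ik}$ are independent as functions of $u_i$, which gives (a). Part (b) follows from (5).

For (c), suppose that the nullity is at least two, and let $H$ be the union of the supports of all dependences. By (a) and the edge count, $H$ has a vertex of degree exactly three. The three coefficients at this vertex obey two independent equations, so some nonzero dependence avoids it. The support of that dependence has $m\in\{4,5\}$ vertices and, by (a), at least $2m-2$ edges. The one or two remaining vertices of $H$ meet at least three or five further edges, respectively. This violates the edge count. ∎

For sets of pairs $X$ and $Z$, let $\rho(X,Z)$ be the rank of $\{\eta_e:e\in X\}\cup\{\zeta_e:e\in Z\}$. Given an ordering of $V$, a *source* is a vertex with no earlier $X$-neighbor. The *tie graph* has vertex set $V$. Its edges are the pairs in $Z$ and all pairs that have a common later $X$-neighbor.

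The next theorem computes $\rho$. For $Z=\emptyset$ it is Bernstein's theorem [8]; see also [9]. We obtain the extension by iterated residues.

**Theorem 5.** The number $2n-\rho(X,Z)$ is the minimum, over all orderings of $V$, of the number of sources plus the number of components of the tie graph.

*Proof.* Put $y_i=2(a_i\tau_i+b_i)$ and $\lambda_{ij}=(y_i-y_j)/(\tau_i-\tau_j)$. Then
$$\eta_{ij}/(\tau_j-\tau_i)=a_i+a_j-\lambda_{ij}.$$
We work with these normalized forms, in the $2n-1$ variables $a$ and $y$ modulo constant $y$.

Fix an ordering with first vertex $r$, and use the coordinates $a_i$ and $z_j=\lambda_{rj}$, $j\ne r$. For $i,j\neq r$,
$$\lambda_{ij}=\frac{(\tau_j-\tau_r)z_j-(\tau_i-\tau_r)z_i}{\tau_j-\tau_i}.$$
Specialize the remaining $\tau_j$ to $\tau_r$ one at a time, in the given order. Every step is well defined, and $\lambda_{ij}$ becomes $z_j$ when $i$ precedes $j$.

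With $w_j=z_j-a_j$, the limiting forms are $a_i-w_j$ for $ij\in X$ with $i$ earlier, and $a_i-a_j$ for $ij\in Z$. Add an unused symbol $w_r$. These forms are then the incidence rows of a graph on $2n$ vertices. Its components are the isolated $w_j$, one for each source, together with one component for each component of the tie graph. Specialization cannot increase rank, so the stated minimum is at least $2n-\rho(X,Z)$.

For the reverse inequality, choose $\rho(X,Z)$ independent forms among the given ones, and extend them to a basis using forms $a_i$ and $\lambda_{ij}$. Fix any $r$. In the coordinates $a_i$ and $y_j-y_r$, multilinear expansion shows that the determinant of this basis is
$$f=\sum_{\mathcal T}m_{\mathcal T}\prod_{ij\in\mathcal T}\frac1{\tau_i-\tau_j}\ne0,$$
where the $m_{\mathcal T}$ are integers and $\mathcal T$ ranges over the spanning trees of the complete graph on $V$.

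As a function of $\tau_r$, $f$ vanishes at infinity and has at most simple poles, located at the other $\tau_j$. Hence, for some $j$, the specialization of $(\tau_j-\tau_r)f$ at $\tau_j=\tau_r$ is nonzero. Only trees containing $rj$ contribute to it. Contracting that edge shows that it has the same form as $f$, on the vertex set $V\setminus\{j\}$.

Repeating this step produces an ordering along which $f\prod_{j\ne r}(\tau_j-\tau_r)$ has a nonzero limit. This product is the determinant in the coordinates $a,z$. The chosen forms therefore stay independent in the limit. ∎

We also need variations in which groups of nodes keep a common clock.

**Definition 6.** A set $F\subseteq E$ is a **cut set** if each of its edges joins two different components of $G-F$. These components are the **parts** of $F$, and $q(F)$ is their number. For cut sets $F'\subseteq F$, let
$$U(F',F)=\{u\in U:\ \eta_e(u)=0\text{ for }e\in E\setminus F',\ \ \zeta_e(u)=0\text{ for }e\in E\setminus F\}.$$
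The pair $(F',F)$ is **faithful** if no $\zeta_e$ with $e\in F\setminus F'$ vanishes identically on $U(F',F)$. A **block dependence** of the pair is a vector $\omega$, supported on $F\setminus F'$, with $\sum_e\omega_e\eta_e=0$ on $U(F,F)$.

The space $U(F,F)$ consists of the variations that are constant on each part, and has dimension $2q(F)-2$. In general,
$$\dim U(F',F)=2n-2-\rho(E\setminus F',E\setminus F),$$
so Theorem 5 computes this dimension. For any family of variations, the edges on which $\zeta_e$ is not identically zero form a cut set.

**Lemma 7.** Let $(F',F)$ be faithful, and let $H$ be the support of a block dependence.

(a) A part of $F$ that meets an edge of $H$ meets at least three.

(b) No two edges of $H$ join the same two parts.

(c) No vertex has degree one in $H$.

(d) Order the vertices. Let each vertex mark edges of $F\setminus F'$ leading to earlier vertices: at most two if the vertex is a part by itself, and at most one otherwise. Then the marked forms $\eta_e$ are independent on $U(F,F)$.

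*Proof.* Distinct edges $ij$ have distinct values of $\tau_i+\tau_j$. Varying the common clock of one part therefore gives (a). If $e$ and $f$ join the same two parts, then on $U(F,F)$ a combination of $\eta_e$ and $\eta_f$ equals $\zeta_e$. This contradicts faithfulness and proves (b).

For (c), note that $U(F,F)$ is defined over $\mathbb Q$, so the block dependences have a basis over $\mathbb Q(\tau)$. Differentiating $\sum_e\omega_e\eta_e=0$ with respect to $\tau_i$, for $\omega$ in this basis, gives
$$\sum_e\frac{\partial\omega_e}{\partial\tau_i}\,\eta_e+\sum_{e\ni i}\omega_e\zeta_e=0\quad\text{on }U(F,F).$$
The first sum vanishes on $U(F',F)$, and hence so does the second. By linearity this holds for every block dependence. Faithfulness then rules out a single nonzero coefficient at $i$.

For (d), suppose that the marked edges support a nonzero block dependence. The last vertex meeting the support meets only support edges that it marked itself. This contradicts (a) or (c). ∎

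## IV. The Clock Exponent

Let $N_k$ be the dimension of the space of solutions of $R_c(\epsilon)u(\epsilon)=0$ modulo $\epsilon^k$, with $N_0=0$. The Smith form gives $N_k=\sum_i\min\{k,k_i\}$. Thus, for $k\ge1$,
$$\kappa_c\ge k\iff N_k>N_{k-1}. \tag{6}$$

Together with Theorem 5, the next result gives a combinatorial formula for $\kappa_c$. It is in the spirit of the duality theory of mixed polynomial matrices [12]. We give a direct proof, which also provides the faithfulness needed later.

**Theorem 8.** For a connected graph $G$ and $k\ge1$,
$$N_k=\max\ \sum_{l=1}^k\big(\dim U(F_{l-1},F_l)-|F_{l-1}|\big), \tag{7}$$
where the maximum is over chains of cut sets $\emptyset=F_0\subseteq F_1\subseteq\dots\subseteq F_k=E$. It is attained by a chain whose consecutive pairs are all faithful.

*Proof.* By Lemma 2 we may work over $\mathbb Q(\tau,x)$. Write $u=\sum_{l=1}^k\epsilon^{l-1}u^{(l)}$ and $u^{(0)}=0$. The solution space $\mathcal K$ is defined by
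$$\eta_e(u^{(l)})+x_e\zeta_e(u^{(l-1)})=0,\qquad e\in E,\ 1\le l\le k. \tag{8}$$
Given a chain, let $M$ be the space of all $u$ with $u^{(l)}\in U(F_{l-1},F_l)$ for every $l$. On $M$, equation (8) holds automatically unless $e\in F_{l-1}$. Hence $N_k$ is at least the sum in (7).

Now let $F_l$ consist of the edges $e$ such that $\zeta_e(u^{(l)})\ne0$ for some $u\in\mathcal K$. These are cut sets. They are nested because $\epsilon\mathcal K\subseteq\mathcal K$, and $F_k=E$ because $\epsilon^{k-1}u^\star\in\mathcal K$. By (8) we have $\mathcal K\subseteq M$, so all consecutive pairs are faithful.

It remains to show that the equations (8) with $e\in F_{l-1}$ are independent on $M$. For such $e$ and $l$, choose $u\in\mathcal K$ with $\zeta_e(u^{(l-1)})\ne0$. The equations defining $M$ do not involve $x$, so $\partial u/\partial x_e\in M$. Differentiating $R_cu=0$ gives
$$R_c\,\frac{\partial u}{\partial x_e}=-\epsilon\,\zeta_e(u)\,\mathbf 1_e\pmod{\epsilon^k}.$$
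The right side has order at most $l-1$. Since $\epsilon M\subseteq M$, the image $R_cM$ contains $\epsilon^{l-1}\mathbf 1_e$. This proves the independence. ∎

A large exponent forces each step of this chain to be large.

**Lemma 9.** Suppose that $G$ contains two edge-disjoint spanning trees and that $\kappa_c\ge k\ge2$. Take a faithful maximizing chain in (7). For $1\le l<k$, let $r_l$ and $r_l'$ be the ranks of $\{\eta_e:e\in F_l\setminus F_{l-1}\}$ on $U(F_l,F_l)$ and on $U(F_l,F_{l+1})$, respectively. Then:

(a) $r_l'-r_l>|F_l|-(2q(F_l)-2)\ge0$;

(b) $q(F_l)\ge q(F_{l-1})+4$;

(c) the edge set $E\setminus F_{k-1}$ has nullity at least two.

*Proof.* By (6), deleting $F_l$ from the chain strictly decreases the sum in (7). That is,
$$\dim U(F_{l-1},F_l)+\dim U(F_l,F_{l+1})-\dim U(F_{l-1},F_{l+1})>|F_l|. \tag{9}$$
The first term is $2q(F_l)-2-r_l$, and the difference of the next two is $r_l'$. Each spanning tree has at least $q(F_l)-1$ edges in $F_l$. This proves (a).

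By (a), the pair $(F_{l-1},F_l)$ has a block dependence that is not a dependence. Its restriction to each part of $F_{l-1}$ is again a block dependence, so we may assume that it is supported inside one such part.

By Lemma 7(a) and (b), its support meets at least four parts of $F_l$. Suppose that it meets exactly four. Then each of them meets exactly three support edges, and by Lemma 7(c) these three edges share one endpoint. The support is then a $K_4$ with one vertex in each of the four parts. A block dependence on such a $K_4$ is a dependence, which is a contradiction. Hence one part of $F_{l-1}$ splits into at least five, proving (b).

For (c), take $l=k-1$. Part (a) excludes $F_{k-1}=E$. By (5), the variation $u^\star$ lies in $U(F_{k-2},E)$ but not in $U(F_{k-2},F_{k-1})$. So (9) gives $\dim U(F_{k-1},E)\ge|F_{k-1}|+2$. If $\nu$ is the nullity of $E\setminus F_{k-1}$, then
$$\dim U(F_{k-1},E)=2n-2-|E|+|F_{k-1}|+\nu\le|F_{k-1}|+\nu.$$
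Therefore $\nu\ge2$. ∎

**Theorem 10.** If $G$ contains two edge-disjoint spanning trees, then
$$\kappa_c\le\max\{1,\lfloor(n-3)/4\rfloor\}.$$

*Proof.* Deleting rows cannot increase the least singular value. We may therefore assume that $G$ is the union of the two trees, so that any $m\ge1$ vertices span at most $2m-2$ edges.

Suppose that $k=\kappa_c\ge2$. Lemma 9(b) gives $q(F_{k-1})\ge4k-3$. By Lemma 9(c), either two parts of $F_{k-1}$ have positive nullity, or one part has nullity at least two. By Lemma 4, in the first case two parts have at least four vertices each, and in the second case one part has at least seven. In both cases $n\ge q(F_{k-1})+6\ge4k+3$. ∎

Rigidity in space gives a much stronger bound. The key is the following estimate.

**Lemma 11.** Let $(\emptyset,F)$ be faithful, where $F$ has $n_1$ singleton parts and $n_2\ge1$ other parts. Let $r$ be the rank of $\{\eta_e:e\in F\}$ on $U(F,F)$. If $H\subseteq F$ has nullity zero, then
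$$|H|\le r+n_1+2n_2-2.$$

*Proof.* Let $S$ be the set of vertices in singleton parts, and let $A=V\setminus S$. Borrowing a term from zero forcing, call a vertex set $Y$ a *fort* of a graph if each vertex of $Y\cap S$ has at most one neighbor outside $Y$, and each vertex of $Y\cap A$ has none. A union of forts is a fort.

Let $Y_0$ be the largest fort of $(V,H)$ contained in $S$, possibly empty. Let $H_0$ be the set of edges of $H$ inside $Y_0$. Put $S'=S\setminus Y_0$, and let $H'$ be the graph obtained from $(V,H)$ by deleting $Y_0$. Then
$$|H|\le|H_0|+|Y_0|+|E(H')|. \tag{10}$$
By the maximality of $Y_0$, the set $S'$ contains no nonempty fort of $H'$. Choose $I\subseteq A$ maximal such that $S'\cup I$ contains no nonempty fort of $H'$.

**Step 1 (a lower bound on $r$).** List the vertices of $H'$, beginning with $A\setminus I$. As long as some vertices remain unlisted, they do not form a fort. Among them is therefore a vertex of $S'$ with two listed neighbors, or a vertex of $I$ with one. List that vertex next and mark those edges.

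By Lemma 7(d), the $2|S'|+|I|$ marked forms are independent on $U(F,F)$. They involve only $|S'|+n_2$ parts, so their number is at most $2(|S'|+n_2)-2$. The forms of $H_0$ are independent and involve only the other parts, all of which are singletons. Consequently,
$$|I|\le2n_2-2,\qquad r\ge|H_0|+2|S'|+|I|. \tag{11}$$

**Step 2 (an upper bound on $|E(H')|$).** Write $A\setminus I=\{i_1,\dots,i_m\}$. By the maximality of $I$, each $i_h$ lies in a fort $Y_h\subseteq S'\cup I\cup\{i_h\}$ of $H'$. Put $W_h=Y_h\setminus(Y_1\cup\dots\cup Y_{h-1})$, and let $W_{m+1}$ contain the remaining vertices of $H'$. Charge each edge to the first of these sets that it meets.

For $h\le m$, the set $W_h$ contains exactly one vertex outside $S'\cup I$. By Lemma 4(b), it spans at most $2(|W_h|-1)$ edges. An edge from $W_h$ to a later set leaves the fort $Y_h$, so there are at most $|W_h\cap S'|$ such edges. The charge of $W_h$ is therefore at most
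$$3|W_h\cap S'|+2|W_h\cap I|.$$
The same bound holds for $W_{m+1}\subseteq S'\cup I$, by Lemma 4(b). Hence $|E(H')|\le3|S'|+2|I|$.

Combining this with (10) and (11) gives $|H|-r\le|Y_0|+|S'|+|I|\le n_1+2n_2-2$. ∎

**Theorem 12.** If $G$ is rigid in $\mathbb R^d$ for some $d\ge3$, then $\kappa_c=1$.

*Proof.* The graph is rigid in $\mathbb R^3$, and by Lemma 3 it contains two edge-disjoint spanning trees. Suppose that $\kappa_c\ge2$, and apply Lemma 9 with $k=2$. Let $F=F_1$ have $n_1$ singleton parts and $n_2$ other parts. By Lemma 9(c) and Lemma 4(a), some part has at least four vertices. In particular, $n_2\ge1$.

Move each part as a rigid body in $\mathbb R^3$. A part with one, two, or more vertices has three, five, or six degrees of freedom, respectively. These motions thus span at least $3n_1+5n_2+1$ dimensions. The edges of $F$ must reduce this number to six, so
$$|F|\ge3n_1+5n_2-5.$$

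Let $H$ be a maximal subset of $F$ with nullity zero. Then $r_1'\le|H|$, and Lemmas 9(a) and 11 give
$$|F|\le2(n_1+n_2)-3+|H|-r_1\le3n_1+4n_2-5.$$
The two bounds contradict $n_2\ge1$. Thus $\kappa_c\le1$, and Lemma 3(a) gives equality. ∎

## V. Uniform Joint Rigidity

Clock measurements alone always leave the weak direction $u^\star$. Geometry can remove it, because a redundant edge restricts how the link lengths may change. The next theorem says exactly when all weak directions are removed.

**Theorem 13 (Main result).** Under Assumptions 1 and 2, the following statements are equivalent.

(a) $G$ is uniformly joint rigid in $\mathbb R^d$.

(b) There are a set $Z\subseteq E$ and an ordering of $V$ such that:

- $G-Z$ is rigid in $\mathbb R^d$;
- every vertex except the first has an earlier neighbor in $G$;
- the edges of $Z$, together with the pairs having a common later neighbor in $G$, form a connected graph on $V$.

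(c) Every cut set $F$ satisfies
$$\operatorname{dof}_d(G-F)+\dim U(\emptyset,F)\le|F|. \tag{12}$$

In (c), it suffices to consider those $F$ for which $(\emptyset,F)$ is faithful.

*Proof.* Statement (a) says that $R_{cd}(0)$ has full column rank. By Lemma 2, we may take its rows to be $\eta_e$ and $2\xi_e+x_et_e\zeta_e$.

(a)⇔(b). Expand a maximal minor in the variables $x_e$. Up to a nonzero factor, each coefficient that can be nonzero is a determinant with three kinds of rows: $\xi_e$ for $e\in L$, $\eta_e$ for $e\in X$, and $\zeta_e$ for $e\in Z$, where $L\cap Z=\emptyset$. Every such square determinant occurs in this way, and it splits into a position block and a clock block.

Hence (a) holds if and only if some $Z$ makes $G-Z$ rigid and has $\rho(E,Z)=2n-2$. By Theorem 5, the latter condition means that some ordering has exactly one source and a connected tie graph.

(a)⇒(c). Let $M_F$ consist of the pairs $(v,u)$ with $u\in U(\emptyset,F)$ and $\xi_e(v)=0$ for all $e\in E\setminus F$. Its dimension is the left side of (12). All rows vanish on $M_F$, except possibly the rows $g_e$ with $e\in F$. Full column rank therefore implies (12).

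(c)⇒(a). Suppose that the kernel $\mathcal K$ over $\mathbb Q(p,\tau,x)$ is nonzero. Let $F$ be the set of edges on which $\zeta_e$ does not vanish identically on $\mathcal K$. Then $\mathcal K\subseteq M_F$, and $(\emptyset,F)$ is faithful.

For $e\in F$, choose $z\in\mathcal K$ with $\zeta_e(z)\ne0$. The derivative $\partial z/\partial x_e$ lies in $M_F$. The row $g_e$ takes the nonzero value $-t_e\zeta_e(z)$ on it, and all other rows vanish on it. So the $|F|$ remaining rows are independent on $M_F$. We obtain $0<\dim\mathcal K=\dim M_F-|F|$, which contradicts (12). ∎

The ordering in (b) is a certificate, and need not be the order of the broadcasts.

**Corollary 14.** A uniformly joint rigid graph has at least $dn-\binom{d+1}2+1$ edges, and at least one more if it is bipartite. A graph with exactly $dn-\binom{d+1}2+1$ edges is uniformly joint rigid if and only if it is rigid and $\rho(E,\emptyset)=2n-3$. Such graphs exist for every $n\ge d+2$.

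*Proof.* Taking $F=E$ in (12) gives
$$|E|\ge dn-\tbinom{d+1}2+\dim U(\emptyset,E).$$
The last space contains $u^\star$. In a bipartite graph it also contains the independent variation equal to $(1,-\tau_i/2)$ on one side and to $(0,\tau_j/2)$ on the other. This proves the bounds, and the necessity in the second claim.

Conversely, if $\rho(E,\emptyset)=2n-3$, then $u^\star$ spans $U(\emptyset,E)$. By (5), we have $\rho(E,\{e\})=2n-2$ for a redundant edge $e$. So $Z=\{e\}$ satisfies Theorem 13(b).

For existence, start from $K_{d+1}$, repeatedly add a vertex of degree $d$, and finally add one edge. The graph is rigid. Every vertex after the second has at least two earlier neighbors, so $\rho(E,\emptyset)=2n-3$ by Lemma 4. ∎

**Example 15.** The wheel on seven vertices and $K_{3,4}$ both have twelve edges, and both are joint rigid in the plane. The wheel is uniformly joint rigid, as is seen by listing the hub first and then following the rim. The graph $K_{3,4}$ is not, because it is bipartite and has only one edge more than a Laman graph. Similarly, $K_4$ is uniformly joint rigid in the plane, whereas in space it is joint rigid with $\kappa=1$.

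We next give a condition that depends only on connectivity. We use Villányi's theorem that every $d(d+1)$-vertex-connected graph is rigid in $\mathbb R^d$ [11], whose planar case is due to Lovász and Yemini [10]. Averaging over random vertex orderings is also a technique of [11].

**Theorem 16.** Every $d(d+1)$-vertex-connected graph is uniformly joint rigid in $\mathbb R^d$. The constant $d(d+1)$ is best possible.

*Proof.* Put $K=d(d+1)\ge6$. We verify (12) for every faithful pair $(\emptyset,F)$. The case $F=\emptyset$ is Villányi's theorem, so assume $F\ne\emptyset$. Let $S$ be the union of the parts with at most three vertices.

**Step 1: $\dim U(\emptyset,F)\le|S|$.** Order the vertices uniformly at random, and mark as many edges as Lemma 7(d) allows. A singleton part has degree at least two, so it marks at least one edge in expectation.

A part with at least four vertices has at least four vertices incident with $F$. Indeed, either all its vertices are incident with $F$, or those that are form a vertex separator. Each such vertex marks an edge with probability at least $1/2$, so the part marks at least two edges in expectation.

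By Lemma 7(d), $\dim U(\emptyset,F)$ is at most $2q(F)$ minus the expected number of marks. In this difference, a part with at least four vertices contributes at most zero, and any other part contributes at most its size.

**Step 2: $\operatorname{dof}_d(G-F)+|S|\le|F|$.** Replace each $i\in S$ by a clique on $\deg i$ vertices, attaching one former edge of $i$ to each clique vertex. Call the resulting graph $G^*$.

A single replacement, by a clique $Q$, preserves $K$-connectivity. To see this, delete a set $W$ of fewer than $K$ vertices. If $W$ misses $Q$, contract $Q$ to obtain the connected graph $G-W$. Otherwise $G-i-(W\setminus Q)$ is connected, and one of the at least $K$ disjoint edges leaving $Q$ survives. Thus $G^*$ is rigid, and so $\operatorname{dof}_d(G^*-F)\le|F|$.

The edges inside parts with at most three vertices are independent distance constraints in $G-F$, and the other parts are unchanged in $G^*-F$. Each new clique has $\binom{d+1}2$ degrees of freedom, where the original vertex had $d$. Therefore
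$$\operatorname{dof}_d(G^*-F)\ge\operatorname{dof}_d(G-F)+\tbinom d2|S|\ge\operatorname{dof}_d(G-F)+|S|.$$

The two steps give (12). For sharpness, there are $(K-1)$-connected graphs that are not even rigid [10], [11]. ∎

It remains to determine how badly uniform joint rigidity can fail.

**Theorem 17.** Under Assumptions 1 and 2, the largest joint exponent of a joint rigid graph on $n$ vertices is
$$\lfloor(n-3)/4\rfloor\quad\text{if }d=2,\qquad\qquad 1\quad\text{if }d\ge3.$$

*Proof.* For $d\ge3$, Lemma 3(b) and Theorem 12 give $\kappa\le1$. Every minimally rigid graph attains this value, by Lemma 3(b) and Corollary 14. Now let $d=2$.

*Upper bound.* For $n\ge7$, use Lemma 3(b) and Theorem 10. For $n\le6$, take a spanning Laman subgraph and one further edge. By Lemma 4(c), these $2n-2$ edges have $\rho=2n-3$. Corollary 14 then gives $\kappa=0$.

*Lower bound.* We construct rigid graphs $G_k$ with $4k+3$ vertices and $8k+4$ edges. Each is joint rigid by Lemma 3(b). Each will have a power series $(v,u)$ satisfying
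$$R_{cd}(v,u)=O(\epsilon^k),\qquad \eta_{xy}(u(0))\ne0\ \text{ for some pair of vertices }x,y. \tag{13}$$
By (4), this implies $\kappa\ge k$.

Take $G_1=K_{3,4}$. By Example 15, $R_{cd}(0)$ has a nonzero kernel vector $(v,u)$. Suppose that $\eta_{xy}(u)=0$ for all pairs. Since the complete graph has $\rho=2n-3$, we get $u=\lambda u^\star$, and hence $2\xi_e(v)=-\lambda\ell_et_e^2$ on every edge. There is a nonzero linear relation $\sum_e\omega_e\xi_e=0$ over $\mathbb Q(p)$, which yields $\lambda\sum_e\omega_et_e^2\ell_e=0$. The lengths are linearly independent over $\mathbb Q(p,\tau)$, so $\lambda=0$. Then $v=0$, a contradiction. Thus (13) holds for $k=1$.

Given $G_k$ and the pair $x,y$, add four vertices $x_1,x_2,y_1,y_2$. Add all edges of the $K_{3,3}$ with sides $\{x,x_1,x_2\}$ and $\{y,y_1,y_2\}$, except $xy$. Since $K_{3,3}$ is Laman, the resulting graph $G_{k+1}$ is rigid. By Lemma 4(a) and the two variations in the proof of Corollary 14, this $K_{3,3}$ has rank at most eight and carries a dependence supported on all nine edges.

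Write the eight new clock rows as $A(\epsilon)w+B(\epsilon)u$, where $w$ collects the eight new clock variables. The clock matrix of $G_{k+1}$ is square and block triangular, and it is nonsingular by Lemma 3. So $w=-A^{-1}Bu$ is a well-defined Laurent series.

This series has a pole. Otherwise $(u(0),w(0))$ would annihilate the eight new forms $\eta_e$. The dependence would then force $\eta_{xy}(u(0))=0$, contrary to (13).

Let $j\ge1$ be the order of the pole, and multiply $v,u,w$ by $\epsilon^j$. The old rows are now $O(\epsilon^{k+1})$, and the new clock rows vanish. Solve the eight new equations $g_e=0$ for the eight new position variables. Their coefficient matrix is constant, and it is invertible because $G_{k+1}$ is rigid.

At $\epsilon=0$, the new clock variation vanishes on $G_k$ and is nonzero at some new vertex $h$. Hence $\eta_{hx}$ or $\eta_{hy}$ is nonzero on it. This proves (13) for $k+1$.

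For the other values of $n$, add up to three vertices of degree two. Both $2\times2$ blocks of a new vertex are invertible at $\epsilon=0$. The series therefore extends with all new rows equal to zero. ∎

Thus, for $d\ge3$, Theorem 13 determines the exponent of every joint rigid graph. Since $\kappa\le\kappa_c$, the planar examples also show that Theorem 10 is sharp.

## VI. Joint Position and Clock Estimation

We now translate the joint exponent into estimation accuracy. Positions are observable only up to similarity, so we measure shape by ratios of link lengths. The Cramér–Rao bound (CRB) below concerns locally unbiased estimation, with no prior information on positions or clocks.

**Theorem 18.** Let $G$ be joint rigid. Suppose that the sending timestamps are exact, and that the receiving timestamps have independent Gaussian errors of variance $\sigma^2$. Then, as $T\to\infty$,
$$\max_{e,f\in E}\operatorname{CRB}(\ell_e/\ell_f)=\Theta(\sigma^2T^{2\kappa}),$$
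with constants depending on $G$, $p$, $\tau$ and $\alpha$.

*Proof.* By (2) and (3), the Jacobian of the timestamps is $DR_{cd}(\epsilon)$ for an invertible matrix $D$ that does not depend on $T$. For a length ratio $\phi$,
$$\operatorname{CRB}(\phi)=\sigma^2\max_{z\ne0}\frac{(\mathrm d\phi(z))^2}{\|DR_{cd}(\epsilon)z\|^2}.$$
This gives the upper bound. It also gives the lower bound when $\kappa=0$, since $R_{cd}(\epsilon)$ is bounded.

For $\kappa\ge1$, take $z(\epsilon)$ as in (4) with $k=\kappa$, and write $z(0)=(v,u)$. It suffices to show that $v$ changes some length ratio. If it does not, then $\xi_e(v)=\lambda\ell_e^2$ on all edges for some $\lambda$. The equations $g_e=0$ at $\epsilon=0$ give $\zeta_e(u)=-2\lambda\ell_e/t_e$. Summing around a cycle and using the linear independence of the lengths gives $\lambda=0$. Rigidity now forces $v=0$, and $\zeta_e(u)=\eta_e(u)=0$ on all edges forces $u=0$. This contradicts $z(0)\ne0$. ∎

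**Table I.** Summary of the results under Assumptions 1 and 2.

| | $d=2$ | $d\ge3$ |
|---|---|---|
| Fewest links for joint rigidity | $2n-2$ | $dn-\binom{d+1}2$ |
| Fewest links for uniform joint rigidity ($n\ge d+2$) | $2n-2$ | $dn-\binom{d+1}2+1$ |
| Connectivity that guarantees uniform joint rigidity | $6$ | $d(d+1)$ |
| Largest $\kappa_c$ of a joint rigid graph | $\max\{1,\lfloor(n-3)/4\rfloor\}$ | $1$ |
| Largest $\kappa$ of a joint rigid graph | $\lfloor(n-3)/4\rfloor$ | $1$ |

## VII. Conclusion

We studied how the accuracy of one bidirectional broadcast round depends on its duration, for generic positions and broadcast times. The graphs with bounded noise amplification were characterized by a rigid subgraph and a vertex ordering. In dimension at least three, every other joint rigid graph loses exactly one power of the round length. In the plane the loss can reach, but never exceed, $\lfloor(n-3)/4\rfloor$ powers.

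Some questions remain. We have a combinatorial formula for every value of the clock exponent. For the planar joint exponent we have the criterion for $\kappa=0$ and the sharp maximum, but no formula for the intermediate values. We also give no deterministic polynomial-time test for Theorem 13. By Corollary 14, such a test is tied to computing ranks in the hyperconnectivity matroid. Finally, equally spaced time slots are not generic and need a separate analysis.
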